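\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{{\rm pr}}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf \textit{(#1).}}}
\allowdisplaybreaks

\title[Exact DRO reformulations over arbitrary ambiguity sets]{The curse of dimensionality for exact reformulations of two-stage DRO problems over arbitrary ambiguity sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Independence between the components of the uncertainty lets data-driven ambiguity sets shrink quickly, but the known general reformulations of the resulting distributionally robust optimization (DRO) problems are exponentially large. We show that no choice of ambiguity set avoids this if the reformulations must be exact and cover two-stage linear programs with random second-stage costs. Suppose these problems have linear, second-order cone, or exponential cone reformulations whose size is $K$ times a fixed power of the nominal size. If the ambiguity set lies within Wasserstein distance $\eps$ of a distribution with bounded density on $[0,1]^d$, then $K\ge\eps^{-d+o(1)}$ as $\eps\to0$. The bound is unconditional and its exponent is optimal. It follows from a structure theorem, by which the closure of every tractable ambiguity set contains a distribution concentrated near few points. The obstruction disappears for maxima of a fixed number of affine functions. For these costs, with quadratic transport and no support constraints, a slight enlargement of a multi-transport hyperrectangle has exact semidefinite reformulations of polynomial size.
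\end{abstract}

\maketitle

\section{Introduction}

Distributionally robust optimization (DRO) protects a decision against every distribution in an ambiguity set. When the same set serves many decision problems, as in predictive control or dynamic programming, one would like it to have three properties. It should contain the true distribution with high confidence, all its members should be close to that distribution, and its DRO problems should be equivalent to convex programs of moderate size.

Wasserstein balls around the empirical distribution have the first and third properties \cite{MEK}. With $N$ samples in dimension $d$, however, their radius decays only like $N^{-1/d}$ \cite{FG}. Faster rates are available if one certifies a given loss class and no longer requires the ball to contain the true distribution \cite{Gao,NGS}. Another route is to exploit prior structure \cite{COB23,KFTSL,PB}. For uncertainty with $n$ independent components of dimension at most $d_{\max}$, Chaouach, Oomen, and Boskos \cite{COB23} introduced multi-transport hyperrectangles (MTHs), which contain the true distribution and shrink like $N^{-1/d_{\max}}$. In \cite{COB25}, they derived exact reformulations over MTHs. These have one block of constraints for each of the $N^n$ atoms of the reference distribution. They also showed that clustering the atoms into $K$ points enlarges the set by order $K^{-1/d}$. In these constructions, the curse of dimensionality moves from the data to the computation.

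One may hope that a better ambiguity set has all three properties. Existing hardness results do not exclude this, because they concern a specified distribution \cite{DS,HKW}, transport problem \cite{TSKN}, or type of ambiguity set \cite{HK}. Hardness does not pass from a set to the nearby ones, and replacing a distribution by an ambiguity set often turns a hard problem into an easy one \cite{KSW}.

This paper settles the question, up to subpolynomial factors, for two-stage linear programs with random second-stage costs. These form a standard tractable class for moment sets \cite{BDNT} and Wasserstein balls \cite[Corollary 5.4]{MEK}, and they are covered by \cite[Proposition 5.1]{COB25}.

Our first contribution is a structure theorem. Suppose an ambiguity set on the unit cube has exact linear, second-order cone, or exponential cone reformulations for this class, of size $K$ times a fixed power of the nominal size. Then its closure contains a distribution concentrated on $K^{1+o(1)}$ small cubes, up to a factor polynomial in $d$ and in the logarithm of their inverse side length. The Richter--Rogosinski theorem gives sparse members of sets that are \emph{defined} by few moment constraints \cite[Section 7]{KSW}. Here the set is arbitrary, and the reformulation may be chosen separately for each problem.

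Our second contribution is the resulting tradeoff. For fixed component dimensions $d_k\ge3$, the smallest achievable radius has order
\[
\max\big\{N^{-1/d_{\max}},\,K^{-1/d+o(1)}\big\}.
\]
Thus the clustered MTHs of \cite{COB25} are nearly optimal among all ambiguity sets. Semidefinite reformulations also need size exponential in $d$, although we do not obtain the sharp exponent for them. High-precision evaluation by any algorithm is NP-hard under randomized reductions, for every set close to the uniform distribution. To our knowledge, no earlier lower bound on reformulation size applies to all ambiguity sets of small Wasserstein radius.

Our third contribution shows that the cost class matters. For maxima of $m$ affine functions, we construct an ambiguity set that lies between an MTH and its enlargement by $\delta$ and has exact semidefinite reformulations of size $(2dm/\delta)^{O(m)}$. This result uses quadratic transport costs and no support constraints. For fixed $m$, it achieves all three properties.

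Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} defines tractability. Section~\ref{sec:sparse} proves the structure theorem, and Section~\ref{sec:tradeoff} derives the tradeoff and the hardness results. Section~\ref{sec:affine} treats piecewise affine costs. Technical proofs are collected in the Appendix.

\section{Preliminaries and notation}\label{sec:prelim}

We write $[n]:=\{1,\ldots,n\}$, $a_+:=\max\{a,0\}$, and $\Xi:=[0,1]^d$. Logarithms have base two. The map $\pr_\Xi$ clips each coordinate to $[0,1]$, and $\#$ denotes a pushforward. For $\R^d=\R^{d_1}\times\cdots\times\R^{d_n}$, the diagonal matrix ${\rm diag}^{\bm d}(\bm\lambda)$ equals $\lambda_k$ on the $k$th block. A circuit $\Gamma$ is a Boolean circuit with NOT gates and binary AND gates, and $|\Gamma|$ is its number of gates.

\textit{Probability theory:} The distance $W_1$ is the $1$-Wasserstein distance for the norm $\|\cdot\|_\infty$, and $\mathcal B_1(Q,\eps)$ is the corresponding closed ball of distributions on $\R^d$. Every $p$-Wasserstein distance for an $\ell_q$ norm dominates $W_1$, so our lower bounds hold for those distances too. An \emph{ambiguity set} is any nonempty set $\A$ of distributions on $\R^d$ with uniformly bounded first moments. It need not be convex or closed. Its worst-case expectation is
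\[
F_\A(h):=\sup_{P\in\A}\bE_P[h(\xi)].
\]

\textit{Convex descriptions:} A \emph{conic description of size $R$} of $\mathcal X\subset\R^\ell$ is a representation
\begin{equation}\label{eq:conic}
\mathcal X=\{x:\ \text{there is } v \text{ with } (x,v)\in\mathcal L \text{ and } \Psi_i(x,v)\in\mathcal K_i \text{ for all } i\in[R]\}.
\end{equation}
Here $\mathcal L$ is an affine subspace, the maps $\Psi_i$ are affine, and each $\mathcal K_i$ is a closed pointed convex cone of dimension at most three. This covers linear inequalities, exponential cones, and three-dimensional power cones. A second-order cone of dimension $j$ can be written with at most $j$ such constraints. A \emph{semidefinite description of size $R$} uses one linear matrix inequality of order $R$ instead.

\section{Problem formulation}\label{sec:problem}

\subsection{Structured ambiguity sets}
Let the true distribution be $P_\xi=P_{\xi_1}\otimes\cdots\otimes P_{\xi_n}$ on $\Xi$, with components of dimensions $d_1,\ldots,d_n$. The MTH $\mathcal T_p(Q,\bm\eps)$ of \cite{COB23} consists of the laws of all $\xi$ that can be coupled with some $\zeta\sim Q$ so that
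\[
\bE\|\xi_k-\zeta_k\|^p\le\eps_k^p\quad\text{for all }k\in[n].
\]
We use $\mathcal T_1$ with the norm $\|\cdot\|_\infty$ on $\Xi$, and $\mathcal T_2$ with the Euclidean norm on $\R^d$. Given $N$ samples, the usual center is the product $\bm P_\xi^N$ of the empirical marginals.

\subsection{Tractability}
A \emph{two-stage cost} is a function
\begin{equation}\label{eq:cost}
f(x,\xi)=\min_{\mu\succeq0}\{\langle\mathsf c(\xi),\mu\rangle:A\mu=\mathsf r(x)\}
=\max_y\{\langle\mathsf r(x),y\rangle:A^\top y\preceq\mathsf c(\xi)\},
\end{equation}
where $\mathsf c$ and $\mathsf r$ are affine and the value is finite on $[-1,1]^\ell\times\R^d$. It is convex in $x$ and concave in $\xi$. Its \emph{size} is $\ell+d$ plus the numbers of rows and columns of $A$. An exact epigraphical reformulation of its worst-case expectation describes, in particular, each feasible set
\begin{equation}\label{eq:feasible}
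\mathcal X(\A,f,\tau):=\{x\in[-1,1]^\ell:F_\A(f(x,\cdot))\le\tau\}.
\end{equation}

\begin{dfn}\longthmtitle{Tractable ambiguity set}
Let $K,c\ge1$. The set $\A$ is \emph{$(K,c)$-tractable} if, for every two-stage cost $f$ of size $s$ and every $\tau\in\R$, the set \eqref{eq:feasible} has a conic description of size at most $Ks^c$. It is \emph{$(K,c)$-SDP-tractable} if the same holds with semidefinite descriptions.
\end{dfn}

The descriptions may have arbitrary real coefficients, and we do not ask that they can be found efficiently.

If $Q$ has $M$ atoms $\xi^l$, then $\mathcal T_1(Q,\bm\eps)$ is $(CM,1)$-tractable for an absolute constant $C$. Indeed, the dual in \cite[Theorem 6.4]{COB23} has one constraint
\[
\max_{\xi\in\Xi}\Big\{f(x,\xi)-\sum_{k=1}^n\lambda_k\|\xi_k-\xi_k^l\|_\infty\Big\}\le s_l
\]
for each atom. The left-hand side is a linear program with $O(s)$ constraints and an objective affine in $(x,\bm\lambda)$. Dualizing it gives $O(s)$ linear inequalities. We ask \textit{how close to $P_\xi$ an arbitrary $(K,c)$-tractable set can lie.}

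\section{Tractable ambiguity sets contain sparse distributions}\label{sec:sparse}

This section establishes the following result.

\begin{thm}\label{thm:sparse}\longthmtitle{Tractability forces sparsity}
For each $c\ge1$ there is a constant $C$ with the following property. For every ambiguity set $\A$ and every integer $r\ge1$, the weak closure of $\A$ contains a distribution $P_0$ such that $\pr_{\Xi\#}P_0$ is concentrated on $L$ cubes of side $2^{1-r}$, where:

\noindent (i) If $\A$ is $(K,c)$-tractable, then
\[
\log L\le\kappa+C\sqrt\kappa,\qquad\kappa:=\log K+C\log(2dr).
\]
(ii) If $\A$ is $(K,c)$-SDP-tractable, then $\log L\le C\log(2Kdr)$.
\end{thm}

The difficulty is that we know nothing about how the worst-case distribution changes with the cost. We therefore fix one cost $h_0$ and one worst-case distribution $P_0$ for it, and use only costs $h\ge h_0$. The worst-case expectation is unchanged if $h=h_0$, and it increases if $h>h_0$ on a set charged by $P_0$. We choose $h_0$ so that small two-stage costs can exceed it on any union of grid cells selected by a circuit. If $P_0$ charges many cells, then hard polytopes arise as feasible sets \eqref{eq:feasible}.

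Fix $r$ and let $g(y):=\min\{2y,2-2y\}$. For an offset $b\in\{0,\ldots,d\}$, a coordinate $i\in[d]$, and $j\in[r]$, define the following functions of $\xi$, whose $i$th scalar coordinate is $\xi(i)$:
\[
y^\star_{bi0}:=\xi(i)+\frac{b\,2^{-r}}{d+1},\qquad y^\star_{bij}:=g(y^\star_{bi,j-1}),\qquad\sigma_{bij}:=2y^\star_{bi,j-1}-1.
\]
Set
\begin{equation}\label{eq:h0}
h_0(\xi):=\sum_{b,i}\sum_{j=1}^r8^{-j}y^\star_{bij},\qquad w_b(\xi):=\min\big\{1,\min_{i,j}|\sigma_{bij}|\big\},
\end{equation}
and let $z_b(\xi)\in\{0,1\}^{dr}$ have the entries $\mathds 1\{\sigma_{bij}>0\}$.

By induction, $|\sigma_{bij}|$ is $2^j$ times the distance from $y^\star_{bi0}$ to the odd multiples of $2^{-j}$ in $(0,1)$, and $\sigma_{bij}$ changes sign at these points. Thus $z_b$ is the Gray code of a shifted dyadic grid. Each \emph{cell}
\[
C_b(z):=\{\xi:w_b(\xi)>0,\ z_b(\xi)=z\}
\]
is an open box, whose image under $\pr_\Xi$ lies in a cube of side $2^{1-r}$. Grid points of different offsets are at least $2^{-r}/(d+1)$ apart. Hence each of the $d$ coordinates is closer than half this distance to the grid of at most one offset, and
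\begin{equation}\label{eq:cover}
\max_bw_b(\xi)\ge2^{-r}/(d+1)\quad\text{for all }\xi\in\R^d.
\end{equation}
In particular, the cells cover $\R^d$.

\begin{lemma}\label{lem:encode}\longthmtitle{Circuits as perturbations of a fixed cost}
Let $\Gamma:\{0,1\}^{dr}\to\{0,1\}^\ell$ be a circuit, let $b$ be an offset, and put $\eta:=2^{-4r-|\Gamma|-3}/\ell$. Then
\begin{equation}\label{eq:encode}
f_{b,\Gamma}(x,\xi):=h_0(\xi)+\eta\,w_b(\xi)\,\langle x,\Gamma(z_b(\xi))\rangle_+
\end{equation}
is a two-stage cost of size $O(d^2r+|\Gamma|+\ell)$. Its data are rational and computable in polynomial time.
\end{lemma}

The proof, given in the Appendix, combines iterated reflections \cite{BN,Yar} with the simulation of circuits by linear inequalities \cite{Yan}. The essential feature is that $h_0$ does not depend on $\Gamma$.

Choose $P_1,P_2,\ldots\in\A$ with $\bE_{P_i}[h_0]\to F_\A(h_0)$. This value is finite because $h_0$ is Lipschitz. The sequence is tight, so a subsequence converges weakly to some $P_0$. The second term of \eqref{eq:encode} is bounded and continuous in $\xi$. Taking limits along the subsequence gives
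\begin{equation}\label{eq:expose}
F_\A(f_{b,\Gamma}(x,\cdot))\ge F_\A(h_0)+\eta\,\bE_{P_0}\big[w_b\,\langle x,\Gamma(z_b)\rangle_+\big]
\end{equation}
for all $b$, $\Gamma$, and $x$. Let $S_b:=\{z:P_0(C_b(z))>0\}$. These sets have no known structure, but a large one can be mapped onto a whole Boolean cube. The next lemma is a variant of a result in \cite{ADMPT}, and we prove it in the Appendix.

\begin{lemma}\label{lem:hash}\longthmtitle{Surjective hashing}
If $v\ge1$ and $S\subset\mathbb F_2^{dr}$ has at least $v2^{v+1}$ elements, then some linear map $H$ satisfies $H(S)=\mathbb F_2^v$.
\end{lemma}

\begin{prop}\label{prop:universal}\longthmtitle{Universality of the feasible sets}
Suppose that $|S_b|\ge v2^{v+1}$ for some $b$. For every circuit $\phi:\{0,1\}^v\to\{0,1\}^\ell$, there is a two-stage cost $f$ of size $O(d^2r+vdr+|\phi|+\ell)$ such that $\mathcal X(\A,f,F_\A(h_0))$ equals
\[
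\mathcal X_\phi:=\{x\in[-1,1]^\ell:\langle x,\phi(z)\rangle\le0\ \textup{for all}\ z\in\{0,1\}^v\}.
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:hash} to $S_b$. The map $H$ has a circuit with $O(vdr)$ gates. Let $f:=f_{b,\phi\circ H}$. If $x\in\mathcal X_\phi$, then $f(x,\cdot)=h_0$, so $x$ is feasible. For any other $x\in[-1,1]^\ell$, surjectivity gives some $z\in S_b$ with $\langle x,\phi(Hz)\rangle>0$. The integrand in \eqref{eq:expose} is then positive on $C_b(z)$, so $x$ is infeasible.
\end{proof}

For the sharp exponent, we need a small circuit whose polytope requires almost all of its $2^v$ inequalities, even with auxiliary variables. Polytopes with nearly maximal linear extension complexity were constructed by Kwan, Sauermann, and Zhao \cite{KSZ}. We use a large-alphabet version of the matrix in \cite{FMPTW}. The proof in the Appendix combines an induction in the spirit of \cite{KW} with a covering argument for small cones, as in \cite{FP}.

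\begin{lemma}\label{lem:hard}\longthmtitle{A polytope without small conic descriptions}
For $z\in[q]^t$, let $\phi(z)\in\{0,1\}^{(tq)^2}$ list the indicators $\mathds 1\{z_i=y,\,z_j=y'\}$, where $i,j\in[t]$ and $y,y'\in[q]$. Every conic description of
\[
\{x\in[-1,1]^{(tq)^2}:\langle x,\phi(z)\rangle\le0\ \textup{for all}\ z\in[q]^t\}
\]
has size at least $(q/2)^t/16$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By \eqref{eq:cover}, we can take $L:=\sum_b|S_b|$.

For (i), suppose that $|S_b|\ge t^22^{t^2+1}$ for an integer $t\ge1$. Put $q:=2^t$ and identify $[q]^t$ with $\{0,1\}^{t^2}$. The map $\phi$ of Lemma~\ref{lem:hard} has a circuit with $O(t^24^t)$ gates. By Proposition~\ref{prop:universal}, $\mathcal X_\phi$ is the feasible set of a cost of size at most $C_0d^2r8^t$, for an absolute constant $C_0\ge1$. Therefore
\[
2^{t^2-t-4}\le K(C_0d^2r8^t)^c.
\]
With $\kappa_0:=\log K+c\log(C_0d^2r)+4$, this reads $t^2-(3c+1)t\le\kappa_0$. It fails for $t:=\lfloor\sqrt{\kappa_0}+3c+2\rfloor$. For this $t$, we conclude that $|S_b|<t^22^{t^2+1}$ for all $b$. Hence $\log L\le\log(d+1)+\kappa_0+O(\sqrt{\kappa_0})$, with a constant depending only on $c$. This proves (i).

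For (ii), we use a recent theorem of Pelleriti and Pokutta \cite[Main Theorem 4]{PP}: there is $\gamma_0>0$ such that, for all large $v$, the stable set polytope of some graph on $v$ vertices has semidefinite extension complexity at least $2^{\gamma_0v}$. Let $\phi(z):=(z,1)$ if $z$ is a stable set of this graph, and $\phi(z):=0$ otherwise. This map has a circuit with $O(v^2)$ gates.

For each facet inequality $\langle a,z\rangle\le a_0$ of the stable set polytope, a positive multiple of $(a,-a_0)$ lies in $\mathcal X_\phi$. The slacks of these points in the inequalities indexed by stable sets form the slack matrix of the stable set polytope, up to row scaling. By the factorization theorem \cite{GPT}, every semidefinite description of $\mathcal X_\phi$ has size at least $2^{\gamma_0v}-O(1)$. If $|S_b|\ge v2^{v+1}$, Proposition~\ref{prop:universal} now gives
\[
2^{\gamma_0v}-O(1)\le K\cdot O(d^2rv^2)^c.
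\]
This forces $v=O(\log(2Kdr))$ and proves (ii).
\end{proof}

Only the semidefinite lower bounds in this paper depend on the preprint \cite{PP}.

\section{The tradeoff between radius and tractability}\label{sec:tradeoff}

A sparse distribution cannot be close to one with a bounded density. We now quantify this under the following assumption, which does not involve independence.

\begin{assumption}\label{ass:small}\longthmtitle{Small ambiguity set}
The distribution $P_\xi$ is supported on $\Xi$ and has a density bounded by $\rho$. The ambiguity set satisfies $\A\subset\mathcal B_1(P_\xi,\eps)$ for some $\eps\in(0,1/24]$.
\end{assumption}

The inclusion holds whenever $\A$ contains $P_\xi$ and has diameter at most $\eps$. Put $M_\eps:=\rho^{-1}(24\eps)^{-d}$, and fix the integer $r$ with $4\eps\le2^{-r}<8\eps$.

\begin{lemma}\label{lem:volume}\longthmtitle{Volume bound}
Let Assumption~\ref{ass:small} hold and let $P_0$ lie in the weak closure of $\A$. If $\pr_{\Xi\#}P_0$ gives mass at least $3/4$ to a union of $L$ cubes of side $2^{1-r}$, then $L\ge M_\eps/2$.
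\end{lemma}

\begin{proof}
Lower semicontinuity of $W_1$ and nonexpansiveness of $\pr_\Xi$ give $W_1(P_\xi,\pr_{\Xi\#}P_0)\le\eps$. An optimal plan moves at most a quarter of the mass farther than $4\eps$. Thus $P_\xi$ gives mass at least $1/2$ to a union of $L$ cubes of side $2^{1-r}+8\eps\le24\eps$. It follows that $\rho L(24\eps)^d\ge1/2$.
\end{proof}

\begin{thm}\label{thm:curse}\longthmtitle{Curse of dimensionality for every ambiguity set}
Let Assumption~\ref{ass:small} hold. There is a constant $C$, depending only on $c$, such that:

\noindent (i) If $\A$ is $(K,c)$-tractable, then
\[
K\ge\rho^{-1}(24\eps)^{-d}\;2^{-C\sqrt{d\log(1/\eps)}}.
\]
(ii) If $\A$ is $(K,c)$-SDP-tractable, then $K\ge M_\eps^{1/C}/(4d\log(1/\eps))$.
\end{thm}

\begin{proof}
Let $u:=d\log(1/\eps)$, so that $dr\le u$ and $\log M_\eps\le u$. Theorem~\ref{thm:sparse}(i) and Lemma~\ref{lem:volume} give $\log M_\eps-1\le\kappa+C\sqrt\kappa$. Whether or not $\kappa\le u$, this implies $\kappa\ge\log M_\eps-1-C\sqrt u$. Since $\log(2dr)\le2\sqrt u$, part (i) follows after enlarging $C$. Part (ii) follows from $M_\eps/2\le L\le(2Kdr)^C$.
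\end{proof}

The theorem applies even if the designer knows $P_\xi$. Consequently, no prior information, such as independence, smoothness, or a parametric model, can circumvent it.

For independent components, we obtain the best radius at each sample size and reformulation size. Define
\[
\mathcal E(N,K):=\inf_{\A^N}\ \sup_{P_\xi}\ \bE\Big[\sup_{P\in\A^N}W_1(P_\xi,P)\Big].
\]
The infimum is over measurable rules that map $N$ i.i.d.\ samples to a $(K,c)$-tractable set, and the outer supremum is over product distributions on $\Xi$.

\begin{corollary}\label{cor:frontier}\longthmtitle{Near-optimality of clustered MTHs}
Fix $d_1,\ldots,d_n\ge3$, $c\ge1$, and $\beta\in(0,1)$. There is a constant $C$ such that, for all $N\ge1$ and $K\ge C$,
\[
\frac1C\max\big\{N^{-1/d_{\max}},\,K^{-1/d}2^{-C\sqrt{\log K}}\big\}\le\mathcal E(N,K)\le C\max\big\{N^{-1/d_{\max}},\,K^{-1/d}\big\}.
\]
The upper bound is attained by an MTH with a clustered center that contains $P_\xi$ with confidence $1-\beta$.
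\end{corollary}

\begin{proof}
Any member of $\A^N$ yields an estimator of the marginal of largest dimension. The minimax $W_1$ risk on $[0,1]^{d_{\max}}$ is at least of order $N^{-1/d_{\max}}$ \cite{SP}, which gives the first lower bound.

For the second, let $P_\xi$ be uniform. If a realization of $\A^N$ lies in $\mathcal B_1(P_\xi,\eps)$ with $\eps\le1/24$, then Theorem~\ref{thm:curse}(i) gives $d\log(1/\eps)\le\log K+O(\sqrt{\log K})$.

For the upper bound, round the samples to a regular grid with $\Theta(K^{1/d})$ points per axis, and center $\mathcal T_1$ at the product of the rounded empirical marginals. For a suitable implied constant, this set is $(K,1)$-tractable by Section~\ref{sec:problem}. By \cite[Proposition 5.2]{COB23} and \cite[Proposition 8.1]{COB25}, budgets of order $N^{-1/d_{\max}}+K^{-1/d}$ give the required confidence. The expected distance from the center to $P_\xi$ has at most the same order \cite{FG}. The triangle inequality completes the proof.
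\end{proof}

When the components have equal dimension, attaining the rate $N^{-1/d_{\max}}$ therefore requires $K\ge N^{n-o(1)}$. This matches the $N^n$ atoms of the product empirical distribution. With $K=O(N)$, as for the ordinary Wasserstein ball, independence does not improve the exponent $1/d$ at all.

The same construction applies to algorithms that do not use a reformulation.

\begin{prop}\label{prop:sat}\longthmtitle{Hardness of high-precision evaluation}
Let Assumption~\ref{ass:small} hold and let $2^v\le M_\eps/(2d+2)$. Satisfiability of a circuit $\phi$ with $v$ inputs can be decided, with one-sided error at most $1/2$, from $d+2$ evaluations of $F_\A$ on rational two-stage costs. The reduction does not depend on $\A$. Its running time and the number of bits of accuracy it needs are polynomial in $d$, $\log(1/\eps)$, and $|\phi|$.
\end{prop}

\begin{proof}
Call $C_b(z)$ \emph{heavy} if $\bE_{P_0}[w_b\mathds 1_{C_b(z)}]\ge\alpha$, where $\alpha:=2^{-(d+1)r}/(4(d+1)^2)$. By \eqref{eq:cover} and Markov's inequality, the points outside all heavy cells have mass at most $(d+1)2^{dr}\cdot\alpha(d+1)2^r=1/4$. By Lemma~\ref{lem:volume}, some offset has at least $2^v$ heavy cells.

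Draw a uniformly random affine map $H:\mathbb F_2^{dr}\to\mathbb F_2^v$. Compare $F_\A(h_0)$ with the values $F_\A(f_{b,\phi\circ H}(1,\cdot))$ for $b=0,\ldots,d$. They all coincide if $\phi$ is unsatisfiable.

Otherwise, fix a satisfying assignment, and count the heavy cells of the above offset whose codes are mapped to it. This count has mean $\mu\ge1$ and, by pairwise independence, second moment at most $\mu+\mu^2$. It is therefore positive with probability at least $1/2$. In that event, \eqref{eq:expose} gives a gap of at least $\eta\alpha$.
\end{proof}

For example, let $\A_d$ be any family of sets within distance $1/100$ of the uniform distributions on $[0,1]^d$. Then we can take $v=d$ for $d\ge3$. Unless ${\rm NP}={\rm RP}$, the worst-case expectations cannot be computed in time polynomial in the input length and the number of requested bits.

A simpler version of the argument covers the uncertainty quantification problem of \cite[Theorem 6.1]{COB25}.

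\begin{prop}\longthmtitle{Hardness of uncertainty quantification}
Let $P_\xi$ be uniform on $\{0,1\}^d$ and let $\A\subset\mathcal B_1(P_\xi,1/32)$. Then 3-SAT on $d$ variables reduces in randomized polynomial time to computing $\sup_{P\in\A}P(\mathbb A)$ within $2^{-d-5}$, for unions $\mathbb A$ of at most $3d+1$ polyhedra.
\end{prop}

\begin{proof}
Let $B_z:=\{\xi:\|\xi-z\|_\infty<1/8\}$ for $z\in\{0,1\}^d$. The complement $\mathbb A_0$ of these cubes is a union of $3d$ polyhedra. Fix $P\in\A$ with $P(\mathbb A_0)\ge F_\A(\mathds 1_{\mathbb A_0})-2^{-d-2}$. An optimal plan from $P_\xi$ to $P$ moves at most a quarter of the mass by $1/8$ or more. Hence $P(B_z)\ge2^{-d-1}$ for at least half of the vertices $z$.

Negate each variable of the formula independently with probability $1/2$. Represent the literals by $\xi(i)$ and $1-\xi(i)$, and let $\mathbb A_1$ be the polyhedron on which the literals of each clause sum to at least $1/2$. It contains $B_z$ if $z$ satisfies the new formula and is disjoint from $B_z$ otherwise. For an unsatisfiable formula, $\mathbb A_0\cup\mathbb A_1=\mathbb A_0$. For a satisfiable one, with probability at least $1/2$, the worst-case probability of $\mathbb A_0\cup\mathbb A_1$ exceeds that of $\mathbb A_0$ by at least $2^{-d-2}$.
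\end{proof}

\begin{rem}\longthmtitle{Role of exactness}
These lower bounds concern exact reformulations, as sought in \cite{MEK,COB25}, and high-precision evaluation. They do not exclude sampling methods whose effort is polynomial in the inverse accuracy \cite{SN}. Nor do they exclude guarantees for a fixed loss class from a ball that need not contain $P_\xi$ \cite{Gao}.
\end{rem}

\section{A tractable enlargement of MTHs for piecewise affine costs}\label{sec:affine}

Let $\mathcal H_m$ be the class of functions $h(\xi)=\max_{j\in[m]}\{\langle a_j,\xi\rangle+b_j\}$. We show that, for fixed $m$, the analog of Theorem~\ref{thm:curse}(ii) for this class is false. All norms in this section are Euclidean.

\begin{thm}\label{thm:affine}\longthmtitle{Exact reformulation over an enlarged MTH}
Let $Q$ be a distribution on $\Xi$, let $\eps_1,\ldots,\eps_n>0$, $m\ge1$, and $\delta,\beta\in(0,1)$. There are explicit $\sigma,\gamma>0$ and an integer
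\[
M\le(2dm/\delta)^{Cm}\log(2/\beta),
\]
with $C$ absolute, for which the following holds. Draw $\zeta^1,\ldots,\zeta^M$ independently from the convolution $\widetilde Q$ of $Q$ with the uniform distribution on the centered ball of radius $\sigma/2$. With probability at least $1-\beta$, there is a convex ambiguity set $\A_m$ with
\begin{equation}\label{eq:sandwich}
\mathcal T_2(Q,\bm\eps)\subset\A_m\subset\mathcal T_2(Q,\bm\eps+\delta\bm1)
\end{equation}
such that, for every $h\in\mathcal H_m$, $F_{\A_m}(h)$ equals
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{\bm\lambda,\Lambda,s_l,u_l,t_j,t'_j}\ &\sum_{k=1}^n\lambda_k\eps_k^2+\sigma^2\,{\rm tr}\,\Lambda+\frac1M\sum_{l=1}^Ms_l\\
{\rm s.t.}\quad&b_j+\langle a_j,\zeta^l\rangle+\gamma\|a_j-u_l\|+t_j+t'_j\le s_l&&l\in[M],\ j\in[m]\\
&\begin{bmatrix}\Lambda&a_j/2\\a_j^\top/2&t_j\end{bmatrix}\succeq0,\quad
\begin{bmatrix}{\rm diag}^{\bm d}(\bm\lambda)&a_j/2\\a_j^\top/2&t'_j\end{bmatrix}\succeq0&&j\in[m].
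\end{aligned}
\end{equation}
\end{thm}

The program remains a semidefinite program when $a_j$ and $b_j$ depend affinely on a decision. For $Q=\bm P_\xi^N$ and $\delta=1/N$, the set $\A_m$ contains $P_\xi$ whenever the MTH does, and the budgets grow by only $1/N$. For fixed $m$, the size is polynomial in $d$ and $N$, with a degree independent of $n$. That degree is large, so we do not claim that the construction is practical.

To define $\A_m$, let $\widehat Q$ be the empirical distribution of the points $\zeta^l$. Call random vectors $(X,U,Z,Y)$ \emph{admissible} if
\begin{gather*}
X\sim\widehat Q,\qquad\bE[U\,|\,X]=0,\qquad\|U\|\le\gamma,\\
\bE[ZZ^\top]\preceq\sigma^2I,\qquad\bE\|Y_k\|^2\le\eps_k^2\quad\text{for all }k\in[n].
\end{gather*}
Let $\Phi(h)$ be the supremum of $\bE[h(X+U+Z+Y)]$ over admissible vectors, and put
\begin{equation}\label{eq:Am}
\A_m:=\{P\in\mathcal T_2(Q,\bm\eps+\delta\bm1):\bE_P[h']\le\Phi(h')\ \text{for all}\ h'\in\mathcal H_m\}.
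\end{equation}

The budget on $Z$ is that of the subspace robust Wasserstein distance \cite{PC}. It absorbs the sampling error because each cost depends on only $m$ directions, an effect also used in \cite{NGS}. The main step is to show that $\Phi(h)$ is attained by a distribution close to $Q$, although $\widehat Q$ itself may be far from $Q$. We use $U$ to round a worst-case distribution in the directions seen by $h$, and then resample all other directions from $\widetilde Q$. The part of the budget on $Z$ that $h$ leaves unused pays for this resampling. The details are in the Appendix.

\section{Conclusion}

For two-stage linear programs with random second-stage costs, small exact reformulations force the closure of an ambiguity set to contain a nearly sparse distribution. Prior structure can reduce the number of samples needed for a given Wasserstein radius $\eps$. For bounded densities, it cannot reduce the factor $\eps^{-d+o(1)}$ in the size of conic reformulations, and clustered MTHs essentially attain this limit. For a fixed number of affine pieces, a slight enlargement of a quadratic MTH on $\R^d$ avoids the obstruction.

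Two questions remain open. One is the sharp exponent for semidefinite reformulations. The other is whether Theorem~\ref{thm:affine} holds with size polynomial in $m$.

\appendix
\section{Technical proofs}

\subsection{Proofs from Section~\ref{sec:sparse}}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
We construct the maximization form of \eqref{eq:cost}. For every offset $b'$ and coordinate $i$, put $y_{b'i0}:=y^\star_{b'i0}$ and introduce variables with
\[
y_{b'ij}\le2y_{b'i,j-1},\qquad y_{b'ij}\le2-2y_{b'i,j-1},\qquad j\in[r].
\]
Introduce also $\theta\in[0,1]$ and one variable $u$ for each input and gate of $\Gamma$. For the input $(i,j)$, impose
\begin{equation}\label{eq:input}
0\le u\le\theta,\qquad u\le y_{bi,j-1}-\tfrac12y_{bij},\qquad\theta-u\le1-y_{bi,j-1}-\tfrac12y_{bij}.
\end{equation}
For a NOT gate with input $u'$, impose $u=\theta-u'$. For an AND gate with inputs $u',u''$, impose
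\[
0\le u\le u',\qquad u\le u'',\qquad u\ge u'+u''-\theta.
\]
The objective is $\sum_{b',i}\sum_{j=1}^r8^{-j}y_{b'ij}+\eta\langle x,u_{\rm out}\rangle$, where $u_{\rm out}$ lists the output variables. This program has the stated size.

At $y=y^\star$, the last two right-hand sides in \eqref{eq:input} equal $(\sigma_{bij})_+$ and $(-\sigma_{bij})_+$. We thus obtain feasible points by taking $y=y^\star$, $\theta\in\{0,w_b(\xi)\}$, and each $u$ equal to $\theta$ times its Boolean value on the input $z_b(\xi)$. The optimal value is therefore at least \eqref{eq:encode}.

Conversely, take any feasible point. Define the defects $e_{b'ij}:=g(y_{b'i,j-1})-y_{b'ij}\ge0$, and let $E$ be their sum. Pass from $y^\star$ to $y$ by introducing the defects one at a time. A defect $e$ at level $j$ lowers that variable by $e$. Since $g$ is $2$-Lipschitz, it changes the variable $k$ levels later by at most $2^ke$. As $1-\sum_{k\ge1}4^{-k}=2/3$, we get
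\begin{equation}\label{eq:loss}
\sum_{b',i}\sum_{j=1}^r8^{-j}y_{b'ij}\le h_0(\xi)-\tfrac23\,8^{-r}E,\qquad\|y-y^\star\|_\infty\le2^{r-1}E.
\end{equation}
The last two right-hand sides in \eqref{eq:input} thus differ from their values at $y^\star$ by at most $2^rE$. Hence each input variable is within $2^rE$ of $\theta$ times its Boolean value. Adding the two inequalities also gives $\theta\le w_b(\xi)+2^{r+1}E$. Each gate at most doubles the largest error, so
\[
\langle x,u_{\rm out}\rangle\le w_b(\xi)\langle x,\Gamma(z_b(\xi))\rangle_++\ell\,2^{r+|\Gamma|+2}E.
\]
After multiplication by $\eta$, the last term is $\frac12 8^{-r}E$. This does not exceed the loss in \eqref{eq:loss}, so the optimal value equals \eqref{eq:encode}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let $j:=\lceil\log(v+1)\rceil$ and $u:=v+j$. Since $2^j\le2v$, we can select $2^u$ elements of $S$. Under a uniformly random linear map to $\mathbb F_2^u$, the expected number of colliding pairs among them is less than $2^{u-1}$. For some map, the image of $S$ therefore misses at most half of the space.

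Suppose a subset of a binary vector space misses a fraction $\alpha$ of it. Take the quotient by a uniformly random nonzero vector $a$. The class $\{z,z+a\}$ is missed only if both of its points are, so the expected missed fraction is at most $\alpha^2$. After $j$ suitable quotients, the space has dimension $v$ and the missed fraction is at most $2^{-2^j}<2^{-v}$. No point is then missed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
A \emph{box} is a tuple $a=(a_1,\ldots,a_t)$ of subsets of $[q]$. Let $\nu(a,z)$ be the number of indices $i$ with $z_i\notin a_i$. We say that $a$ is \emph{clear of} $B\subset[q]^t$ if no $z\in B$ has $\nu(a,z)=1$. Below, $\bE_a$ averages uniformly over all boxes.

\emph{Step 1: a counting bound.} We claim that, for every $B\subset[q]^t$,
\begin{equation}\label{eq:rectangle}
E_t(B):=\bE_a\big[\,|\{z\in B:\nu(a,z)=0\}|\cdot\mathds 1\{a\text{ is clear of }B\}\big]\le1.
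\end{equation}
This is trivial for $t=0$. For the induction step, let $B^y:=\{z':(z',y)\in B\}$ and fix $a':=(a_1,\ldots,a_{t-1})$. Define
\begin{gather*}
n_y:=|\{z'\in B^y:\nu(a',z')=0\}|,\qquad Y:=\{y:n_y>0\},\\
Z:=\{y:a'\text{ is not clear of }B^y\}.
\end{gather*}
The box $a$ is clear of $B$ exactly when $Y\subset a_t$ and $Z\cap a_t=\emptyset$. Given $a'$, the conditional expectation in \eqref{eq:rectangle} is zero if $Y$ is empty or meets $Z$. Otherwise it equals
\begin{equation}\label{eq:conditional}
2^{-|Y|-|Z|}\sum_{y\in Y}n_y\le2^{-|Z|-1}\max_yn_y.
\end{equation}
Let $T$ be a uniformly random subset of $[q]$, and put $B^T:=\bigcup_{y\in T}B^y$. In the case of \eqref{eq:conditional}, with probability $2^{-|Z|-1}$, the set $T$ avoids $Z$ and contains a fixed maximizer of $n_y$. Then $a'$ is clear of $B^T$, and at least $\max_yn_y$ points $z'\in B^T$ have $\nu(a',z')=0$. Averaging over $a'$ gives $E_t(B)\le\bE_T[E_{t-1}(B^T)]\le1$.

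\emph{Step 2: faces of the cones.} Consider a description \eqref{eq:conic} of size $R$. The function $\nu(a,\cdot)-1$ is a linear combination of the indicators $\mathds 1\{z_i=y\}$. Hence, for a small $\alpha>0$, the polytope contains points $x_a$ with
\[
\langle x_a,\phi(z)\rangle=-\alpha(\nu(a,z)-1)^2\quad\text{for all }z.
\]
Choose feasible lifts $p_a=(x_a,v_a)$. Let $\bar p_z$ be the average of the $p_a$ with $\nu(a,z)=1$, and let $\mathcal F_{iz}$ be the smallest face of $\mathcal K_i$ containing $\Psi_i(\bar p_z)$. Then $\Psi_i(p_a)\in\mathcal F_{iz}$ whenever $\nu(a,z)=1$.

If $\nu(a,z)=0$, then $\Psi_i(p_a)\notin\mathcal F_{iz}$ for some $i$. Otherwise, since $\Psi_i(\bar p_z)$ lies in the relative interior of $\mathcal F_{iz}$, the point $\bar p_z+\theta(\bar p_z-p_a)$ would be feasible for small $\theta>0$. Its $x$-component would violate $\langle x,\phi(z)\rangle\le0$.

\emph{Step 3: the contribution of one cone.} Fix $i$. Mark each distinct proper face among the $\mathcal F_{iz}$ independently with probability $1/2$, and let $B$ be the set of $z$ whose face is marked. If $\Psi_i(p_a)$ lies in no marked face, then $a$ is clear of $B$.

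Suppose that $\Psi_i(p_a)\notin\mathcal F_{iz}$. Then $\mathcal F_{iz}$ is proper and $\Psi_i(p_a)\ne0$. A nonzero point of a pointed cone of dimension at most three lies in at most three proper faces, namely one ray and two planar faces. So, with probability at least $1/16$, both $z\in B$ and $a$ is clear of $B$. By \eqref{eq:rectangle},
\[
\bE_a\,|\{z:\nu(a,z)=0,\ \Psi_i(p_a)\notin\mathcal F_{iz}\}|\le16.
\]
Summing over $i$ and using Step 2 yields $(q/2)^t=\bE_a|\{z:\nu(a,z)=0\}|\le16R$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:affine}}

Set
\[
D:=2\sqrt d,\quad\sigma:=\frac{\delta}{4\sqrt m},\quad\theta:=\frac{\sigma^2}{16D^2},\quad\gamma:=\frac{\sigma\theta}{2m^2D},\quad L:=2^m\Big(\frac{D\sqrt m}{\gamma}+2\Big)^{2m}.
\]
Then $\gamma\le\sigma/4$. The support of $\widetilde Q$ has diameter at most $D$, and its projection on any line has density at most $D/\sigma$.

Intersections of at most $4m$ open or closed half-spaces have VC dimension $O(md\log(2m))$ \cite{BEHW}. By the Vapnik--Chervonenkis inequality \cite{VC}, we can choose $M$ within the stated bound so that, with probability at least $1-\beta$,
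\begin{equation}\label{eq:vc}
|\widehat Q(B)-\widetilde Q(B)|\le\theta/L\quad\text{for all such intersections }B.
\end{equation}
We assume \eqref{eq:vc} from now on.

Partition every subspace of dimension at most $m$ by a grid of half-open cubes of side $\gamma/\sqrt m$, with a vertex at the origin. Fix such a subspace $V$, with orthogonal projection $\Pi_V$. Let $\omega$ be uniform on the cube whose lower corner is the origin, independently of $X\sim\widehat Q$. Let $R$ be the lower corner of the cube containing $\Pi_VX+\omega$. Then $R$ is a vertex of the cube containing $\Pi_VX$, and $\bE[R\,|\,X]=\Pi_VX$. The \emph{label} $G$ of $X$ consists of the latter cube and $R$.

Define the label of $\widetilde X\sim\widetilde Q$ in the same way. Given $G$, let $\bar X$ have the conditional law of $\widetilde X$ given that its label is $G$. If that label has probability zero for $\widetilde X$, let $\bar X$ be a fixed atom of $\widehat Q$ that can carry it.

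\begin{lemma}\label{lem:resample}\longthmtitle{Resampling}
The law of $\bar X$ is within total variation distance $\theta$ of $\widetilde Q$. For every subspace $W$ of dimension at most $m$, the vectors $X$ and $\bar X$ can be coupled conditionally on $G$ so that $\|\Pi_W(\bar X-X)\|_{L^2}\le\sigma/2$.
\end{lemma}

\begin{proof}
Consider the pair formed by the label of a point and the cube containing its projection on $W$. It takes at most $L$ values. For fixed $\omega$, each value corresponds to an intersection of at most $4m$ half-spaces. By \eqref{eq:vc}, the laws of this pair for $X$ and $\widetilde X$ differ by at most $\theta$ in $\ell_1$.

The same holds for the laws of the labels alone, which proves the first claim. It also shows that the pair formed by $G$ and the cube of $\Pi_W\bar X$ has a law within $2\theta$, in $\ell_1$, of the pair for $X$. A maximal coupling given $G$ places $\Pi_WX$ and $\Pi_W\bar X$ in the same cube with probability at least $1-\theta$. Thus $\bE\|\Pi_W(\bar X-X)\|^2\le\gamma^2+\theta D^2\le\sigma^2/4$.
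\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
The set \eqref{eq:Am} is convex and satisfies the second inclusion in \eqref{eq:sandwich}. We prove the remaining claims in five steps.

\emph{Step 1: $\Phi(h)$ equals \eqref{eq:sdp}.} The objective and the budgets are linear in the joint law of $(X,U,Z,Y)$. The choice $Z=Y=0$ satisfies their budgets strictly. Hence strong duality holds, with optimal multipliers $\Lambda\succeq0$ and $\bm\lambda\succeq0$. The two matrix inequalities in \eqref{eq:sdp} say exactly that
\[
t_j\ge\sup_z\{\langle a_j,z\rangle-z^\top\Lambda z\},\qquad t'_j\ge\sup_y\{\langle a_j,y\rangle-y^\top{\rm diag}^{\bm d}(\bm\lambda)y\}.
\]
For each atom $\zeta^l$, it remains to maximize $\bE[\max_j\{\langle a_j,\zeta^l+U\rangle+b_j+t_j+t'_j\}]$ subject to $\bE U=0$ and $\|U\|\le\gamma$. Zero is interior to this ball, so the mean constraint has an optimal multiplier $u_l$. Pointwise maximization over $U$ gives the first constraint of \eqref{eq:sdp}.

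\emph{Step 2: the first inclusion.} A member $P$ of $\mathcal T_2(Q,\bm\eps)$ is the law of $\zeta+Y$, where $\zeta\sim Q$ and $Y$ satisfies its budgets. Let $W$ be the span of the slopes of some $h'\in\mathcal H_m$. Apply Lemma~\ref{lem:resample} with $V=\{0\}$, so that $\bar X\sim\widetilde Q$. By gluing couplings, we can also arrange that $\|\bar X-\zeta\|\le\sigma/2$. Then $Z:=\Pi_W(\zeta-X)$ has $L^2$ norm at most $\sigma$, so $(X,0,Z,Y)$ is admissible. Since $h'(\zeta+Y)=h'(X+Z+Y)$, we obtain $\bE_P[h']\le\Phi(h')$. Thus $P\in\A_m$.

\emph{Step 3: structure of a maximizer.} Fix $h\in\mathcal H_m$. We may assume that its slopes are distinct, and we let $V$ be their span. The value $\Phi(h)$ is the supremum of
\begin{equation}\label{eq:index}
\bE[\langle a_J,X+U+Z+Y\rangle+b_J]
\end{equation}
over admissible vectors and random indices $J$. Replacing $U$, $Z$, and $Y$ by $\bE[U\,|\,X,J]$, $\Pi_V\bE[Z\,|\,J]$, and $\bE[Y\,|\,J]$ preserves admissibility and \eqref{eq:index}. The reduced problem is linear in finitely many masses and first moments, which range over a compact set. It therefore has a maximizer in which $U$ is a function of $(X,J)$, while $Z\in V$ and $Y$ are functions of $J$.

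Discard the indices of probability zero. The pair $(J,U)$ maximizes $\bE\langle a_J,X+U\rangle$ for the given law of $J$, because the other terms of \eqref{eq:index} depend only on that law. This optimal value is a finite concave function of the law of $J$. At the given law, which has full support, it has a supergradient $\pi$. Thus $(J,U)$ maximizes $\bE[\langle a_J,X+U\rangle-\pi_J]$ with no constraint on the law of $J$. In particular, $J$ almost surely maximizes $\langle a_j,X+U\rangle-\pi_j$ over $j$.

Call a cube of $V$ \emph{good} if its distance from every hyperplane $\langle a_i-a_j,\cdot\rangle=\pi_i-\pi_j$, $i\ne j$, exceeds $\gamma$. Let $\mathcal G$ be the event that $\Pi_VX$ lies in a good cube. On $\mathcal G$, the cube determines $J$, and hence $U=\bE[U\,|\,X]=0$. The other cubes lie in at most $m^2/2$ slabs of width $4\gamma$, whose total $\widetilde Q$-mass is at most $2m^2\gamma D/\sigma=\theta$. By \eqref{eq:vc}, the complement of $\mathcal G$ has probability at most $2\theta$.

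\emph{Step 4: the worst-case distribution.} Take $\omega$ independent of $(X,J)$. Let $U':=R-\Pi_VX$ on $\mathcal G$, and $U':=U$ otherwise. This replacement preserves admissibility and \eqref{eq:index}. Define
\[
\Delta:=\mathds 1_{\mathcal G}\,\Pi_{V^\perp}(\bar X-X),\qquad e_J:=\bE[\Delta\,|\,J],\qquad\xi:=X+U'+Z+Y+\Delta-e_J,
\]
and let $P$ be the law of $\xi$. The vectors $e_j$ depend only on the laws of $(G,\bar X)$ and $(X,J)$. On $\mathcal G$, the vector $\xi=R+\Pi_{V^\perp}\bar X+Z+Y-e_J$ is a function of $(G,\bar X)$. Off $\mathcal G$, it is a function of $(X,J)$. Consequently, $P$ does not depend on how $X$ and $\bar X$ are coupled given $G$, and we may choose this coupling separately for each estimate.

Since $\Delta-e_J$ is orthogonal to $V$, we have $\bE_P[h]\ge\Phi(h)$. Now take any $h'\in\mathcal H_m$, and let $W\subset V^\perp$ be spanned by the projections of its slopes on $V^\perp$. Use the coupling of Lemma~\ref{lem:resample} for $W$, and put $Z':=\Pi_W(\Delta-e_J)$. Then $\bE[Z'\,|\,J]=0$ and $\|Z'\|_{L^2}\le\sigma/2$. Because $Z\in V$ is a function of $J$, the second moment matrix of $Z+Z'$ is block diagonal with respect to $V\oplus W$. It is therefore at most $\sigma^2I$, and $(X,U',Z+Z',Y)$ is admissible. The slopes of $h'$ lie in $V\oplus W$, so
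\[
\bE_P[h']=\bE[h'(X+U'+Z+Z'+Y)]\le\Phi(h').
\]

\emph{Step 5: distance from $Q$.} Write
\[
\xi-Y-\bar X=(X+U'+\Delta-\bar X)+Z-e_J.
\]
On $\mathcal G$, the first term equals $R-\Pi_V\bar X$ and has norm at most $\gamma$. Elsewhere its norm is at most $D+\gamma$. Its $L^2$ norm is thus at most $\gamma+D\sqrt{2\theta}\le\sigma$. Since $Z\in V$, we have $\|Z\|_{L^2}\le\sqrt m\,\sigma$. Lemma~\ref{lem:resample} for $W:={\rm span}\{e_j\}$ and Jensen's inequality give $\|e_J\|_{L^2}\le\sigma/2$.

By the first claim of that lemma, $\bar X$ can be coupled with some $\zeta\sim Q$ so that $\|\bar X-\zeta\|_{L^2}\le D\sqrt\theta+\sigma/2\le\sigma$. Altogether,
\[
\|\xi-Y-\zeta\|_{L^2}\le(\sqrt m+5/2)\,\sigma\le\delta.
\]
Hence $\|\xi_k-\zeta_k\|_{L^2}\le\eps_k+\delta$ for every $k$. Together with Step 4, this shows that $P\in\A_m$ and $\bE_P[h]=\Phi(h)$. Therefore $F_{\A_m}(h)=\Phi(h)$, and Step 1 completes the proof.
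\end{proof}

\end{document}
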